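# The Limits of Testing Fairness on the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When held-out records are scarce, it is tempting to run a fairness test on the training records, especially if the model never saw the protected attribute. We determine how far this can be pushed for the gap in error rates between two equally likely groups. Suppose a group-blind learner is fitted to $n$ i.i.d. records and takes values in a class of VC dimension at most $d\le n$. Let $\rho\ge n^{-1/2}$ be a known bound on the correlation between the group and any function of the remaining data.

The studentized permutation test stays asymptotically valid if $\rho^2d\to0$ and the training error stays away from 0 and 1. If $\rho^2d\to\infty$, it can reject a perfectly fair logistic regression with probability tending to one. At any fixed error probability below $1/4$, the smallest gap that any test can detect in the worst case has order $n^{-1/2}+\rho\sqrt{d/n}$.

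Being able to rerun the learner does not improve this order, and neither does any amount of fresh data lacking the protected attribute. The two together do. With $m$ such fresh records, the optimal order is $n^{-1/2}+\rho\min\{\sqrt{d/n},\,m^{-1/2}\}$. The upper bound rests on a result about finite populations: a bounded linear target can be estimated from a uniform sample with the variance guarantee of a fixed target, even when it is chosen by an arbitrary known function of the sampled indices.

## 1 Introduction

Audits of machine learning models often compare a performance metric across two groups and ask whether the difference could be due to chance. DiCiccio, Vasudevan, Basu, Kenthapadi and Agarwal [9] proposed studentized permutation tests for this purpose. Their tests are exact when the groups have the same distribution, and asymptotically valid when the groups merely have the same value of the metric.

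Their theorems concern a fixed classifier, but one of their experiments goes further. The test split of the COMPAS data was too small for their study of sample size, so they drew records from the training split [9, Section 5.1]. The model had been fitted without gender or race. There is a good argument for doing this: a group-blind model does not change when group labels are permuted, so the test remains exact for identically distributed groups, however badly the model overfits.

This leads to three questions.

- **Does validity survive when the groups differ?** The features may then act as a proxy for the group, and a blind model may overfit one group more than the other.
- **Could another test do better?** An auditor might cross-validate, study the training algorithm, or collect further data for which the protected attribute is unavailable.
- **Can the group labels on the training records be reused for an arbitrarily complex model?** These labels played no part in training, although the records that carry them did.

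We answer these questions for error rates, i.i.d. records and two equally likely groups. Let $n$ be the training size, $m$ the number of fresh records, $d\le n$ a bound on the VC dimension, and $\rho\ge n^{-1/2}$ a known bound on the strength of the proxies. Theorem 1 locates the breakdown of the permutation test at $\rho^2d\asymp1$. Theorem 2 gives the smallest gap that any test can detect in the worst case, up to constants depending on a fixed error probability $\alpha<1/4$.

| Learner | Fresh records | Smallest detectable gap |
|---|---|---|
| hidden | without groups | $n^{-1/2}+\rho\sqrt{d/n}$ |
| hidden | with groups, $m\le n$ | $n^{-1/2}+\min\{\rho\sqrt{d/n},\,m^{-1/2}\}$ |
| known | without groups, or with groups and $m\le n$ | $n^{-1/2}+\rho\min\{\sqrt{d/n},\,m^{-1/2}\}$ |

The last row is the least expected. Given $n$ fresh records that carry no group labels, every known blind learner can be audited at the rate $n^{-1/2}$. This needs no stability, no complexity bound and no model for the group given the features. The lower bounds show that neither the fresh records nor the knowledge of the learner can be dropped.

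Section 2 sets up the problem and gives an example. Section 3 states the results and an algorithm. Section 4 discusses related work, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Background

A record is a pair $(X,G)$. Here $X$ contains the features and the outcome, and $G$ is $+1$ for group A and $-1$ for group B. Records are i.i.d., and $P(G=1)=1/2$ throughout.

We identify a classifier with its error indicator $f(X)\in\{0,1\}$. Its *gap* is
$$\Delta(f)=E[f(X)\mid G=1]-E[f(X)\mid G=-1]=2E[Gf(X)].$$
If the records are the positive examples, this is the difference of false negative rates.

A *blind learner* is a map $L$ from $(X_1,\dots,X_n)$ to an error indicator $\hat f$. Any random seed is regarded as part of $L$. The learner takes values in a class $\mathcal F$ of VC dimension at most $d$, assumed countable to avoid questions of measurability. The object of the audit is $\Delta(\hat f)$, the population gap of the model that was actually fitted.

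Let $w(x)=E[G\mid X=x]$. We call $(Ew(X)^2)^{1/2}$ the *proxy strength*. It equals the largest correlation between $G$ and a function of $X$, a measure of dependence used for fairness in [17]. We assume it is at most $\rho$. The value $\rho=0$ means that the groups are identically distributed, and $\rho=1$ is no restriction.

Let $n_A,n_B$ be the group sizes in the training set. Let $\hat q_A,\hat q_B$ be the groups' training error rates, and $\hat q$ the overall one. The test of [9] uses
$$T=\hat q_A-\hat q_B,\qquad 
\tilde T=\frac{T}{\sqrt{\hat q_A(1-\hat q_A)/n_A+\hat q_B(1-\hat q_B)/n_B}} .$$
It rejects when $|\tilde T|$ exceeds the $1-\alpha$ quantile of its distribution over permutations of the group labels. We read $0/0$ as $0$ and $x/0$ as $\pm\infty$ for $x\neq0$, and we do not reject if a group is empty.

When $\rho=0$, the group labels are exchangeable given all the $X_i$. The test then has level $\alpha$ for every blind learner and every $n$.

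### 2.2 An Illustrative Example

Let $X=(C,Y)$, where $C$ is a categorical feature with $d\ge2$ levels. With probability $1/2$ we have $C=0$, and otherwise $C$ is uniform on $\{1,\dots,d-1\}$. Put $s=-1$ if $C=0$ and $s=1$ otherwise, and let $E[G\mid C]=\rho s$. Group A is thus somewhat more likely to fall in a rare level. The outcome $Y=\pm1$ is a fair coin independent of $(C,G)$.

Every classifier based on $C$ has error rate exactly $1/2$ in both groups, so every classifier is fair.

Now fit an $L_2$-regularized logistic regression, without intercept, to the one-hot encoding of $C$. The objective separates across levels, and the fitted classifier takes a majority vote within each level. Its class of error indicators has VC dimension $d$.

On the rare levels, the vote lowers the training error by an amount of order $\sqrt{d/n}$. On level 0 it lowers it only by $O_P(n^{-1/2})$. The training data therefore show a spurious gap of order $\rho\sqrt{d/n}$, which the permutation test compares with a threshold of order $n^{-1/2}$.

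## 3 Testing Fairness on the Training Data

### 3.1 Validity of the Permutation Test

The example is the worst case in order of magnitude. Because $\Delta(\hat f)$ is random, we state validity in terms of directional errors.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and let $n\to\infty$. The population, the learner, $\rho\in[0,1]$ and $d\in\{1,\dots,n\}$ may depend on $n$.*

*(a) Suppose that $\rho^2d\to0$ and that, for some fixed $\eta>0$, $P(\eta\le\hat q\le1-\eta)\to1$. Then*
$$\limsup_n P\big(\text{the test rejects},\ T>0,\ \Delta(\hat f)\le0\big)\le\alpha/2,$$
*and the same holds with the groups exchanged.*

*(b) Suppose that $\rho^2d\to\infty$. In the example of Section 2.2, $\Delta(\hat f)=0$ always, and the test rejects with probability tending to one.*

### 3.2 Lower Bounds for Every Test

We now allow an arbitrary, possibly randomized, test. The auditor knows $d$, $\rho$ and $\mathcal F$. The auditor sees the $n$ training records with their groups, the fitted model $\hat f$, and $m\ge0$ fresh records that were not used in training.

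A test *resolves* the gap $\varepsilon$ if
$$P\big(\text{reject},\ \Delta(\hat f)\le0\big)\le\alpha
\quad\text{and}\quad
P\big(\text{do not reject},\ \Delta(\hat f)\ge\varepsilon\big)\le\alpha \tag{1}$$
for all populations with proxy strength at most $\rho$. We distinguish two situations.

- The learner is **hidden** if one test must satisfy (1) for all blind learners with values in $\mathcal F$.
- The learner is **known** if the test may depend on $L$. The auditor can then retrain as often as desired, so every form of cross-validation is allowed.

Take the infimum of the gaps that can be resolved. Let $\varepsilon^*$ be its supremum over sample spaces, over classes of VC dimension at most $d$ and, in the known case, over learners. We set $m^{-1/2}=\infty$ when $m=0$.

**Theorem 2.** *Fix $\alpha\in(0,1/4)$. Let $1\le d\le n$ and $n^{-1/2}\le\rho\le1$. The following hold with constants depending only on $\alpha$.*

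*(a) If the learner is hidden and the fresh records lack group labels, then for every $m$,*
$$\varepsilon^*\asymp n^{-1/2}+\rho\sqrt{d/n}.$$

*(b) If the learner is hidden, the fresh records have group labels and $m\le n$, then*
$$\varepsilon^*\asymp n^{-1/2}+\min\{\rho\sqrt{d/n},\,m^{-1/2}\}.$$

*(c) Suppose the learner is known. If the fresh records lack group labels, or if they have them and $m\le n$, then*
$$\varepsilon^*\asymp n^{-1/2}+\rho\min\{\sqrt{d/n},\,m^{-1/2}\}.$$

The lower bound in (a) holds even if the auditor is told the distribution of $X$.

The lower bound in (c) uses a natural learner. From a finite list of models, it picks the one whose training errors are most evenly balanced across a proxy for the group. The chosen model is unfair, and no auditor can tell which group it harms with probability much better than $1/2$.

### 3.3 Surrogate Errors

The upper bound in (c) needs a new estimator. The auditor knows the model's errors on the fresh records, but may know the groups only on the training records. We will assign *surrogate errors* to the training records, without looking at the groups, so that they stand in for the errors on the fresh records.

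The underlying fact involves no learning. Let $n,m\ge1$ and $N=n+m$. Let $S$ be a uniformly random subset of $\{1,\dots,N\}$ of size $n$. For each value of $S$, let arbitrary *target weights* $t_i(S)\in[0,1]$, $i\notin S$, be given. For weights $a_i\in[0,1]$, $i\in S$, define $\xi=\xi(S,a)\in\mathbb R^N$ by
$$\xi_i=a_i/n\quad(i\in S),\qquad \xi_i=-t_i(S)/m\quad(i\notin S). \tag{2}$$
For a vector of values $w\in\mathbb R^N$, the inner product $\langle\xi,w\rangle$ is the error made in estimating $m^{-1}\sum_{i\notin S}t_iw_i$ by $n^{-1}\sum_{i\in S}a_iw_i$.

Let $H_1,\dots,H_N$ be independent, each equal to $1/n$ with probability $n/N$ and to $-1/m$ otherwise. Put
$$B=\frac1n+\frac1m,\qquad \gamma=1-\frac B2\,E\big|\mathrm{Bin}(N,n/N)-n\big| .$$
Then $EH_i=0$ and $EH_i^2=B/N$. Also $\gamma\ge1-\sqrt B/2>1/4$, so $\gamma\to1$ as $n,m\to\infty$.

**Theorem 3.** *For every choice of target weights there is a rule $S\mapsto a(S)\in[0,1]^S$ such that $\xi=\xi(S,a(S))$ satisfies*
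$$E\,\Psi(\xi)\le E\,\Psi(H/\gamma)\qquad\text{for every convex }\Psi:\mathbb R^N\to\mathbb R .$$
*In particular, for every $w\in\mathbb R^N$,*
$$E\langle\xi,w\rangle=0,\qquad E\langle\xi,w\rangle^2\le\frac1{\gamma^2}\Big(\frac1n+\frac1m\Big)\frac{|w|^2}{N}. \tag{3}$$

The variance bound is asymptotically sharp among unbiased rules. If $t\equiv1$, unbiasedness forces $a\equiv1$, and the variance is $B|w|^2/(N-1)$ whenever $\sum_i w_i=0$. So allowing the target to depend arbitrarily on $S$ costs nothing, to first order, in the worst case.

To apply the theorem, draw $S$ independently of the data. Place the training records, in order, at the positions in $S$, and the fresh records at the other positions. For each subset $S'$ of size $n$, let $t_i(S')$ be the error on record $i$ of the model trained on the records in $S'$. Define
$$\hat\Delta=\frac2n\sum_{i\in S}a_i(S)\,G_i . \tag{4}$$

**Corollary 1.** *For every known blind learner, with no restriction on its class, and all $n,m\ge1$, we have $E[\hat\Delta-\Delta(\hat f)]=0$ and*
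$$\Big(E\big[\hat\Delta-\Delta(\hat f)\big]^2\Big)^{1/2}\le\frac2{\sqrt n}+\frac{2\rho}{\sqrt m}+\frac{2\rho}{\gamma}\sqrt{\frac1n+\frac1m}. \tag{5}$$

The estimator does not use $\rho$. Since the surrogate errors are themselves blind, a permutation test applied to them also keeps its finite-sample level for identically distributed groups.

### 3.4 A General Algorithm

The rule in Theorem 3 depends on the models trained on all $\binom Nn$ subsets. For the mean squared error, $O(N\log N)$ retrainings suffice. The algorithm hides the real split among simulated ones. On each split it chooses weights that avoid the directions in which earlier errors have accumulated.

> **Algorithm 1: Surrogate errors by retraining**
>
> **Input:** the pooled records without groups, the real split $S$, the learner $L$, and $\eta\in(0,1]$.
>
> 1. Set $R=\lceil\eta^{-2}N\log N\rceil$ and draw $J$ uniformly from $\{1,\dots,R\}$.
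> 2. Set $S_J=S$. For $r\ne J$, draw $S_r$ independently and uniformly among subsets of size $n$.
> 3. For $r=1,\dots,R$:
>    - Train on $S_r$ and record the errors $t_i(S_r)$ for $i\notin S_r$.
>    - Form the matrix exponential $M_r=\exp\big(\frac\eta B\sum_{k<r}\xi^k(\xi^k)^\top\big)$.
>    - Choose $a^r\in[0,1]^{S_r}$ to minimize $\xi^\top M_r\,\xi$, where $\xi=\xi(S_r,a^r)$. Call the resulting vector $\xi^r$.
> 4. **Return** $a^J$.

Each round takes one retraining, one matrix exponential and one convex quadratic program.

**Theorem 4.** *For all target weights and every $w\in\mathbb R^N$, averaging over $S$ and the algorithm's randomness,*
$$E\langle\xi^J,w\rangle^2\le\frac{1+2\eta}{\gamma^2}\Big(\frac1n+\frac1m\Big)\frac{|w|^2}{N}.$$
*If $a^J$ is used in (4), then (5) holds with its last term multiplied by $\sqrt{1+2\eta}$.*

We do not claim exact unbiasedness for this version.

## 4 Related Work

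The theory of studentized permutation tests [7, 11, 13] and its application to fairness [9] concern a parameter fixed in advance. Cherian and Candès [6] give simultaneous guarantees over many subgroups for a fixed model, and Yan and Zhang [24] study how many queries an audit needs. In clinical trials, Posch and Proschan [19] observed that blinded adaptations can inflate the type I error when other variables reveal the treatment arm. Theorem 1 quantifies a similar effect for learners.

Estimating a model's risk from its training set is an old problem. Kearns and Ron [14] prove upper and lower bounds for the leave-one-out estimate. Gastpar et al. [12] show that no estimator is uniformly accurate in certain overparameterized settings, and Luo and Barber [16] prove limits for black-box tests of an algorithm's performance. Theorem 2 covers all tests and all $d\le n$, and it gives the sharp joint dependence on $\rho$ and $m$.

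The mechanisms behind our lower bounds have precedents. Selection bias of order $\sqrt{d/n}$ is familiar from [1, 20]. Elder [10] uses queries with ambiguous posteriors to defeat an analyst who knows the prior. The hidden-learner construction uses the soft-covering argument of information theory [8].

The closest work to Theorem 3 is that of Chen, Valiant and Valiant [5]. They consider a sample set and a target set drawn from a known joint distribution, with worst-case data values. They compute an estimator whose error is within a constant factor of the best one that is linear in the observed values. Brown-Cohen [4] obtains faster algorithms by online optimization. Those guarantees are relative to an optimum that depends on the instance. Theorem 3 gives an absolute bound, valid for every target rule whenever the sample is uniform. To our knowledge, this bound and its consequence for auditing are new.

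Its proof combines convex duality with a variant of the contraction principle [15, 18]. Algorithm 1 uses matrix multiplicative weights [2, 22], and hiding the observed split among simulated ones is a device from Monte Carlo testing [3].

## 5 Conclusion

Blind training preserves the exactness of a permutation test for identically distributed groups. It does not preserve validity for groups that only have equal error rates. In the worst case, the resulting loss of resolution cannot be removed by any analysis of the training records alone, even with full knowledge of the learner. It can be removed by combining that knowledge with fresh records, which need not carry the protected attribute.

We have treated error rates for equally likely groups, and not rank metrics such as the AUC. The tests attaining Theorem 2 have conservative constants and need an upper bound on the proxy strength, for which $\rho=1$ is always available. We have not evaluated Algorithm 1 empirically. It would be useful to know how few retrainings suffice.

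## Appendix

Write $P_n$ for the empirical distribution of the training values $X_i$, and put $w_i=w(X_i)$ and $\hat f_i=\hat f(X_i)$. We use the maximal inequality
$$E\sup_{f\in\mathcal F}\big|(P_n-P)(wf)\big|\le C_0\,\rho\sqrt{d/n}, \tag{6}$$
where $C_0$ is universal.

This follows from Theorem 2.14.1 of [23], which bounds the left side by a constant times $n^{-1/2}$, the $L^2(P)$ norm of an envelope, and the uniform entropy integral. Take the envelope $|w|$. Covering $w\mathcal F$ in $L^2(Q)$ at radius $\epsilon\|w\|_{L^2(Q)}$ is the same as covering $\mathcal F$ at radius $\epsilon$ under the probability measure proportional to $w^2dQ$. By Theorem 2.6.4 of [23], the logarithm of this covering number is $O(d\log(2/\epsilon))$. The entropy integral is therefore $O(\sqrt d)$.

### A.1 Proof of Theorem 1

**The critical value.** Given the data, the number of errors that a random permutation assigns to group A is hypergeometric. Suppose $\hat q$ stays away from 0 and 1. Since $n_A/n\to1/2$, both permuted error rates are $\hat q+o_P(1)$. By the hypergeometric central limit theorem, the permutation distribution of $\tilde T$ tends to $N(0,1)$ in probability. The critical value thus tends to the upper $\alpha/2$ normal quantile.

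**A decomposition.** Let $\bar G$ be the average of the $G_i$, and put $W=n^{-1}\sum_i(G_i-w_i)(\hat f_i-\hat q)$. Then
$$\frac{1-\bar G^2}{2}\,T=\frac1n\sum_iG_i(\hat f_i-\hat q)=W+\frac1n\sum_iw_i(\hat f_i-\hat q). \tag{7}$$
The learner is blind. Hence, given the $X_i$, $\sqrt nW$ is a sum of independent centered terms bounded by $2/\sqrt n$, with total variance $\hat q(1-\hat q)+O(P_nw^2)$. In particular $W=O_P(n^{-1/2})$.

**Part (a).** Here $\rho\to0$, so $Z_n=\sqrt nW/\sqrt{\hat q(1-\hat q)}$ tends to $N(0,1)$ by Lyapunov's theorem. The last term in (7) equals
$$\tfrac12\Delta(\hat f)+(P_n-P)(w\hat f)-\hat q\,P_nw=\tfrac12\Delta(\hat f)+o_P(n^{-1/2}).$$
This uses (6), together with $Ew=0$ and $\rho^2d\to0$.

Since $|\Delta(\hat f)|\le2\rho$, we have $T\to0$ in probability. The squared denominator of $\tilde T$ is therefore $(4+o_P(1))\,\hat q(1-\hat q)/n$, and
$$\tilde T=(1+o_P(1))\Big(Z_n+\frac{\sqrt n\,\Delta(\hat f)}{2\sqrt{\hat q(1-\hat q)}}+o_P(1)\Big).$$
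On the event $\Delta(\hat f)\le0$ the middle term is nonpositive, which gives the bound. The other direction is symmetric.

**Part (b).** Let $D_c=\sum_{i:C_i=c}Y_i$. The objective for level $c$ is strictly convex, with derivative $-D_c/2$ at zero. The fitted coefficient therefore has the sign of $D_c$, and
$$\sum_{i:C_i=c}(\hat f_i-\tfrac12)=-\tfrac12|D_c|.$$
Because $|D_0|=O_P(\sqrt n)$ and about half the records have $C=0$, we get $1/4-o_P(1)\le\hat q\le1/2$.

For $c\ge1$, put $\nu=ED_c^2=n/(2(d-1))\ge1/2$. Then $ED_c^4\le\nu+3\nu^2\le5\nu^2$, and Hölder's inequality gives $E|D_c|\ge\sqrt{\nu/5}$. Changing one record changes $\sum_{c\ge1}|D_c|$ by at most 2, so this sum has variance $O(n)$. Thus
$$\sum_{c\ge1}|D_c|\ge\sqrt{n(d-1)/10}-O_P(\sqrt n).$$
The last term in (7) is
$$-\frac{\rho}{2n}\Big(\sum_{c\ge1}|D_c|-|D_0|\Big)+O_P(n^{-1/2}).$$
So $\sqrt n\,T\to-\infty$ in probability. The denominator of $\tilde T$ is $O_P(n^{-1/2})$ and the critical value is bounded in probability. The test therefore rejects with probability tending to one. ∎

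### A.2 Proof of Theorem 2

**Upper bounds.** Suppose an estimator of $\Delta(\hat f)$ has mean absolute error at most $\delta$. Reject when it exceeds $\delta/\alpha$. By Markov's inequality, this resolves $2\delta/\alpha$. We have three estimators.

- The estimator $2n^{-1}\sum_iG_i\hat f_i$ has error $2n^{-1}\sum_i(G_i-w_i)\hat f_i+2(P_n-P)(w\hat f)$. Conditioning on the $X_i$ for the first term and using (6) for the second gives $\delta=2n^{-1/2}+2C_0\rho\sqrt{d/n}$.
- If the fresh records have group labels, the average of $2G\hat f(X)$ over them gives $\delta=2m^{-1/2}$.
- If the learner is known, Corollary 1, proved in Section A.4, gives $\delta=O(n^{-1/2}+\rho m^{-1/2})$.

Using the best available estimator proves all three upper bounds.

For the lower bounds it suffices to treat the two summands separately. We use two standard facts. If two data distributions are at total variation distance $v$, the two error probabilities of any test between them sum to at least $1-v$. Also, $v\le\frac12\sqrt{\chi^2}$.

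**The term $n^{-1/2}$.** Let $X$ be a uniform sign and $\mathcal F=\{(1+X)/2\}$. Compare $w=0$ with $w(X)=X/(2\sqrt n)$. Both are admissible, and their gaps are $0$ and $1/(2\sqrt n)$. Records without group labels carry no information, and at most $2n$ records have labels. Hence $v\le\frac12(e^{1/2}-1)^{1/2}<1/2$, and (1) fails for $\varepsilon=1/(2\sqrt n)$.

**A hidden learner.** Put $K=2^d$. Let
$$\tau=\tfrac14\sqrt{d/n}\ \ \text{in case (a)},\qquad \tau=\tfrac14\min\{\sqrt{d/n},\,1/(\rho\sqrt m)\}\ \ \text{in case (b)}.$$
Let $X=(x,y,b_1,\dots,b_K)$ be uniform on $\{1,\dots,M\}\times\{\pm1\}^{K+1}$, where $M$ will be large. The class consists of the functions $f_j=(1+b_j)/2$. It has $2^d$ members, so its VC dimension is at most $d$.

In both of the following scenarios, $w(X)=\rho\,s(X)$ for a sign function $s$ with mean zero.

*Fair scenario.* Draw independent uniform signs $\sigma(x)$ and put $s(X)=y\,\sigma(x)$. Every $f_j$ has gap zero. The learner has $s$ built in, and outputs $f_j$ with probability proportional to
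$$\ell_j=\prod_{i=1}^n\big(1+\tau\,s(X_i)\,b_{ij}\big).$$
This is a mixture of deterministic blind learners.

*Unfair scenario.* Draw $j$ uniformly, and let the learner always output $f_j$. For each $x$ and each $z=\pm1$, draw an independent sign $\sigma(x,z)$ with mean $\tau z$. Put $s(X)=y\,\sigma(x,yb_j)$. This has mean zero, since $y$ is independent of $(x,yb_j)$. Moreover,
$$\Delta(f_j)=\frac{\rho}{2M}\sum_{x,z}z\,\sigma(x,z),$$
which is at least $\rho\tau/2$ with probability tending to one as $M\to\infty$.

As $M\to\infty$, the $n+m$ values of $x$ are distinct with probability tending to one. Up to a vanishing total variation error, we may therefore draw a fresh sign $\sigma$ for each record. Then, given $X_i$ and $j$, the value $s_i=s(X_i)$ has mean $\tau b_{ij}$ in the unfair scenario. In the fair scenario, the pairs $(X_i,s_i)$ are uniform.

Consider the output index $j$ together with the training pairs $(X_i,s_i)$. Use counting measure for $j$ and the uniform distribution $P_0$ for the pairs. The two joint densities are $\ell_j/\sum_k\ell_k$ and $\ell_j/K$. Under $P_0$, the $\ell_j$ are independent, with mean 1 and second moment $(1+\tau^2)^n$. The total variation distance is thus
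$$\frac12E_0\Big|\frac1K\sum_j\ell_j-1\Big|\le\frac12\sqrt{\frac{(1+\tau^2)^n}{K}}\le\frac12\Big(\frac{e^{1/16}}{2}\Big)^{d/2}<0.365 .$$

The group labels are generated from the $s_i$ in the same way in both scenarios, so they cannot increase this distance. In case (a), the fresh records are uniform and independent of everything else in both scenarios.

In case (b), given $j$ and the training data, the fresh records have likelihood ratio $\prod(1+\rho\tau G\,b_j)$, the product running over those records. They add at most
$$\tfrac12\big((1+\rho^2\tau^2)^m-1\big)^{1/2}\le\tfrac12(e^{1/16}-1)^{1/2}<0.128$$
to the distance.

For large $M$, the two error probabilities in (1) with $\varepsilon=\rho\tau/2$, averaged over the respective scenarios, therefore sum to more than $1/2>2\alpha$. This proves the lower bounds in (a) and (b).

**A known learner.** We may assume that $d$ exceeds a constant depending on $\alpha$, since otherwise the term $n^{-1/2}$ dominates. Put $K=2^d$ and
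$$\tau=\beta\min\{\sqrt{d/n},\,m^{-1/2}\},$$
where $\beta\in(0,1/2]$ will be small.

Draw independent uniform signs $\sigma_1,\dots,\sigma_K$, which determine the population. A record has $X=(s,b_1,\dots,b_K)$. The sign $s$ is uniform, and $b_j=s\,u_j$, where the $u_j$ are independent signs with means $\tau\sigma_j$, independent of $s$. Let $w(X)=\rho s$ and $f_j=(1+b_j)/2$. Then
$$\Delta(f_j)=\rho\tau\sigma_j .$$

Let $D_j$ and $D_j'$ be the sums of $u_j=s\,b_j$ over the training records and the fresh records. The learner outputs $f_{\hat\jmath}$, where $\hat\jmath$ is the first index minimizing $|D_j|$. It is blind and does not depend on $\sigma$.

Give the auditor all records with their group labels. The law of $G$ given $X$ does not involve $\sigma$. The posterior log-odds of $\sigma_{\hat\jmath}=1$ are therefore
$$\Lambda=(D_{\hat\jmath}+D'_{\hat\jmath})\log\frac{1+\tau}{1-\tau},\qquad\text{so that}\qquad |\Lambda|\le3\tau\big(|D_{\hat\jmath}|+|D'_{\hat\jmath}|\big).$$

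Put $r=\sqrt{n/d}\in[1,\sqrt n]$, and let $D$ be a sum of $n$ uniform signs. Its point probabilities are at least a constant times $n^{-1/2}$ at the attainable values in $[-\sqrt n,\sqrt n]$. Hence $P(|D|\le r)\ge c_0/\sqrt d$ for a universal $c_0>0$. Changing measure and using the symmetry of $D$,
$$P(|D_j|\le r\mid\sigma)=(1-\tau^2)^{n/2}\,E\big[\mathbf 1\{|D|\le r\}\cosh(D\operatorname{artanh}\tau)\big]\ge\frac{c_0\,e^{-d/4}}{\sqrt d}.$$
The $D_j$ are independent given $\sigma$, and $\tau r\le\beta$. So
$$P\big(\tau|D_{\hat\jmath}|>\beta\big)\le\exp\big(-c_0\,2^de^{-d/4}/\sqrt d\big),$$
which tends to zero as $d\to\infty$.

Given $\sigma$, the fresh records are independent of $\hat\jmath$. Thus $E\,\tau|D'_{\hat\jmath}|\le\tau\sqrt m+\tau^2m\le2\beta$.

Taking $\beta$ small and then $d$ large, we can make $|\Lambda|$ as small as we like with probability as close to one as we like, uniformly in $n$ and $m$. For any test, the two error probabilities in (1) with $\varepsilon=\rho\tau$, averaged over $\sigma$, sum to at least $E[(1+e^{|\Lambda|})^{-1}]$. This can be made arbitrarily close to $1/2$, and so larger than $2\alpha$. This proves the lower bound in (c). ∎

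### A.3 Proof of Theorem 3

We first prove a contraction inequality for monotone maps and asymmetric multipliers.

**Lemma 1.** *Let $U\subset\mathbb R^N$ be finite and let $c:U\to\mathbb R$. Let $\phi$ be nondecreasing and 1-Lipschitz. If $\zeta_1,\dots,\zeta_N$ are independent, centered and each take two values, then*
$$E\max_{u\in U}\Big[\sum_i\zeta_i\phi(u_i)-c(u)\Big]\le E\max_{u\in U}\Big[\sum_i\zeta_iu_i-c(u)\Big].$$

*Proof.* Remove $\phi$ one coordinate at a time, conditioning on the other multipliers. It suffices to show, for an arbitrary function $A$ on $U$, that
$$E\max_u[A(u)+\zeta_i\phi(u_i)]\le E\max_u[A(u)+\zeta_iu_i].$$
Let $\zeta_i$ take its positive value with probability $p$, and put $k=E\max(\zeta_i,0)$. Let $u$ and $u'$ be maximizers on the left for the positive and the negative value. The left side equals
$$pA(u)+(1-p)A(u')+k\big(\phi(u_i)-\phi(u_i')\big).$$
If $u_i\ge u_i'$, this is at most $pA(u)+(1-p)A(u')+k(u_i-u_i')$, which is at most the right side. If $u_i<u_i'$, it is at most $\max A$. That is at most the right side because $\zeta_i$ is centered. ∎

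The next lemma treats one convex function at a time.

**Lemma 2.** *For every convex $\Psi:\mathbb R^N\to\mathbb R$,*
$$E\min_{a\in[0,1]^S}\Psi(\xi(S,a))\le E\,\Psi(H/\gamma).$$

*Proof.* The proof has three steps.

*Step 1: duality.* Fix $S$. The vectors $\xi(S,a)$ form a box. Let $\xi^\circ$ minimize $\Psi$ on this box. By the optimality condition for convex minimization, $\Psi$ has a subgradient $u=u(S)$ at $\xi^\circ$ such that $\xi^\circ$ also minimizes $\langle u,\cdot\rangle$ on the box.

Write $\Psi^*$ for the convex conjugate and $\phi(x)=\min(x,0)$. Then
$$\Psi(\xi^\circ)=\langle u,\xi^\circ\rangle-\Psi^*(u)=\frac1n\sum_{i\in S}\phi(u_i)-\frac1m\sum_{i\notin S}t_i(S)u_i-\Psi^*(u).$$
Since $t_i(S)\in[0,1]$, we have $t_i(S)u_i\ge\phi(u_i)$. This is the step at which the dependence of the target on $S$ disappears.

Let $h(S)$ have entries $1/n$ on $S$ and $-1/m$ off $S$. Let $U$ be the finite set of all the vectors $u(S)$, and define the convex function
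$$\Phi(h)=\max_{u\in U}\Big[\sum_ih_i\phi(u_i)-\Psi^*(u)\Big].$$
We have shown that $\min_a\Psi(\xi(S,a))\le\Phi(h(S))$.

*Step 2: passing to independent coordinates.* Order $\{1,\dots,N\}$ uniformly at random, and independently draw $V\sim\mathrm{Bin}(N,n/N)$. Let $S$ consist of the first $n$ elements and $S'$ of the first $V$. Then $S'$ contains each index independently with probability $n/N$, so we may take $H=h(S')$.

Put $\kappa=E(V-n)_+=E(n-V)_+=\frac12E|V-n|$. Given $S$, an index in $S$ lies outside $S'$ with probability $\kappa/n$. An index outside $S$ lies in $S'$ with probability $\kappa/m$. The two possible entries of $h$ differ by $B$, so
$$E[H\mid S]=(1-B\kappa)\,h(S)=\gamma\,h(S).$$
The stated bound on $\gamma$ follows from $E|V-n|\le\sqrt{nm/N}=B^{-1/2}$. Jensen's inequality now gives $E\Phi(h(S))\le E\Phi(H/\gamma)$.

*Step 3: contraction.* By Lemma 1 and the Fenchel–Young inequality,
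$$E\Phi(H/\gamma)\le E\max_{u\in U}\big[\langle H/\gamma,u\rangle-\Psi^*(u)\big]\le E\Psi(H/\gamma).\qquad∎$$

It remains to find one rule that works for all $\Psi$. The rules $S\mapsto a(S)$ form a compact convex set $\mathcal A$ of finite dimension. For each convex $\Psi$, the map
$$g_\Psi(a)=E\Psi\big(\xi(S,a(S))\big)-E\Psi(H/\gamma)$$
is convex and continuous on $\mathcal A$.

Take finitely many convex functions $\Psi_1,\dots,\Psi_k$. The minimax theorem [21], with $\lambda$ ranging over probability vectors, gives
$$\min_{a\in\mathcal A}\max_jg_{\Psi_j}(a)=\max_\lambda\min_{a\in\mathcal A}g_{\sum_j\lambda_j\Psi_j}(a).$$
The inner minimum on the right can be taken separately for each $S$, so it is nonpositive by Lemma 2.

The closed sets $\{g_\Psi\le0\}$ thus have the finite intersection property. By compactness, they have a common point. Taking $\Psi(x)=\pm\langle x,w\rangle$ and $\Psi(x)=\langle x,w\rangle^2$ gives (3). ∎

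### A.4 Proof of Corollary 1

After the random placement, $X_1,\dots,X_N$ are i.i.d. and independent of $S$, and $\hat f$ is the model trained on $S$. The target weights form a finite array of zeros and ones determined by the $X_i$. Fix one rule from Theorem 3 for each of the finitely many possible arrays. With $\mathbf w=(w_1,\dots,w_N)$,
$$\frac{\hat\Delta-\Delta(\hat f)}2=\frac1n\sum_{i\in S}a_i(G_i-w_i)+\langle\xi,\mathbf w\rangle+\Big(\frac1m\sum_{i\notin S}\hat f_iw_i-P(\hat fw)\Big).$$
We bound the three terms in turn.

- Given $S$ and all the $X_i$, the first term is centered, with variance at most $1/n$.
- Given all the $X_i$, the second term satisfies (3). It is therefore centered, with second moment at most $\gamma^{-2}B\rho^2$.
- Given $S$ and the training records, the third term is centered, with variance at most $\rho^2/m$.

Minkowski's inequality gives (5). ∎

### A.5 Proof of Theorem 4

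The sets $S_1,\dots,S_R$ are i.i.d. and independent of $J$. Each $M_r$ is positive definite, so $\xi^r$ is uniquely determined by $S_1,\dots,S_r$. Hence
$$E\langle\xi^J,w\rangle^2=\frac1R\,E\sum_r\langle\xi^r,w\rangle^2\le\frac{|w|^2}{R}\,E\lambda_{\max}\Big(\sum_r\xi^r(\xi^r)^\top\Big). \tag{8}$$

Condition on $S_1,\dots,S_{r-1}$ and apply Lemma 2 with $\Psi(x)=x^\top M_rx$. This gives
$$E\big[(\xi^r)^\top M_r\,\xi^r\mid S_1,\dots,S_{r-1}\big]\le\frac{B}{\gamma^2N}\operatorname{tr}M_r .$$

By (2), $|\xi^r|^2\le B$. Therefore, in the positive semidefinite order,
$$\exp\Big(\frac\eta B\,\xi^r(\xi^r)^\top\Big)\preceq I+\frac{e^\eta-1}{B}\,\xi^r(\xi^r)^\top .$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A$ and $A'$. Combining it with the last two displays,
$$E\operatorname{tr}M_{r+1}\le\Big(1+\frac{e^\eta-1}{\gamma^2N}\Big)E\operatorname{tr}M_r,\qquad \operatorname{tr}M_1=N.$$

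For $\eta\le1$ we have $e^\eta-1\le\eta+\eta^2$. By Jensen's inequality,
$$\frac\eta B\,E\lambda_{\max}\Big(\sum_r\xi^r(\xi^r)^\top\Big)\le\log E\operatorname{tr}M_{R+1}\le\log N+\frac{R\,\eta(1+\eta)}{\gamma^2N}.$$
Since $R\ge\eta^{-2}N\log N$ and $\gamma\le1$, the right side is at most $R\eta(1+2\eta)/(\gamma^2N)$. Substituting into (8) proves the first claim.

The algorithm never reads the group labels. The decomposition in Section A.4 therefore still applies, conditioning also on the algorithm's randomness in the first term. This proves the second claim. ∎
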